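\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}

\title{Testing the Exclusion Restriction with a Single Binary Instrument:\\ Root-$n$ Power under Heterogeneous Effects from One Latent Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent With a binary instrument, a binary treatment and heterogeneous effects, instrument validity implies only inequalities, which have little power against small direct effects. When selection bias comes from one latent factor, it also implies equalities: a ratio of observable moment generating functions must have no poles in the complex plane. Under light tails, a restriction on selection and two non-degeneracy conditions, this gives a test of exclusion with power against every additive direct effect of order $n^{-1/2}$ and no masking point. It also gives a $\sqrt n$-normal estimator of the average treatment effect, whether or not the instrument is valid. No distribution is parametrised and the factor is not measured. Tests based on finitely many cumulants miss small violations, and with two factors no test detects violations of order $(\log n)^{-5}$. The normal selection model generically satisfies the conditions.
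\end{abstract}

\section{Introduction}\label{sec:intro}

Take a binary instrument $Z$, a binary treatment $D=D(Z)$ and an outcome $Y=Y(D,Z)$, with potential outcomes
\begin{equation}\label{eq:model}
Y(d,z)=\gamma_d z+u_d, \qquad Z \perp\!\!\!\perp \big(u_0,u_1,D(0),D(1)\big).
\end{equation}
The gain $u_1-u_0$ varies across individuals, who may select on it, and $\gamma=(\gamma_0,\gamma_1)=0$ is the exclusion restriction. With $\gamma=0$ and no defiers this is the model of \citet{imbens1994}. Its whole testable content is that the two implied outcome densities of the compliers are non-negative \citep{balke1997,kitagawa2015}. Existing tests check inequalities of this kind \citep{huber2015,mourifie2017,miranda2026}, so they cannot see a direct effect that leaves the inequalities intact, however much it biases the Wald ratio.

For a linear first stage and a constant effect, \citet{delbianco2026} obtains an equality restriction on fourth cumulants by assuming that one non-Gaussian factor causes the endogeneity. This paper asks whether one factor also gives equalities in \eqref{eq:model}. It does, but no finite number of cumulants reveals them. The compliers' distribution of the factor enters both their treated and their untreated outcomes. Each complex zero of its moment generating function therefore appears twice in the data, at positions that differ by a common real multiple. A direct effect moves the two copies out of alignment. Theorem~\ref{thm:main} turns this into $\sqrt n$-normal estimators of $\gamma_0$, $\gamma_1$ and the population average treatment effect, and into a test of $\gamma=0$ with local power in every direction. Section~\ref{sec:limits} shows that both the single factor and the rank condition behind the theorem are needed for this rate.

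The result connects three lines of work. Identification through non-Gaussianity under latent confounding has been developed for linear systems \citep{lewbel2024,schkoda2024,tramontano2025}. Factor models for binary treatments rely on normality \citep{aakvik2005}, or on measurements of the factor and continuous regressors \citep{carneiro2003,khan2020}. A binary instrument identifies population effects under rank similarity \citep{chernozhukov2005}, a linear marginal treatment effect \citep{brinch2017} or a copula restriction \citep{chernozhukov2026}, in each case with exclusion maintained. The closest result without exclusion is that of \citet{liu2026}, who estimate a direct effect and the effect on the treated when the instrument multiplies every individual's treatment probability by the same number. That is one of the degenerate cases ruled out below, so the two results are complementary.

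Several ingredients are borrowed. Complier distributions are recovered as in \citet{imbens1997}, and the counterfactual formula has the same form as that of \citet{bonhomme2011} for differences in differences. Conditions on common zeros come from blind deconvolution \citep{xu1995,gassiat2022}, and \citet{xiao2026} derive moment conditions from complex zeros in independent component analysis. The starting value of the estimator uses identification at infinity, in the spirit of \citet{dhaultfoeuille2013}. Parameters identified only in that way typically have zero information \citep{chamberlain1986}. The contribution here is to show that one factor makes the information positive, with an instrument that has only two values and need not be valid. The results are asymptotic, and the violations considered are the additive ones in \eqref{eq:model}.

\section{Model and identification}\label{sec:theory}

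\begin{assumption}\label{a:model}
In \eqref{eq:model},
\begin{equation}\label{eq:factor}
u_d=\lambda_d H+\varepsilon_d, \qquad \lambda_0\lambda_1\neq0 .
\end{equation}
Each $\varepsilon_d$ has no atoms and is independent of $(H,D(0),D(1))$. The instrument is non-degenerate and independent of $(H,\varepsilon_0,\varepsilon_1,D(0),D(1))$. The probabilities $\Pr(D(0)=1)$ and $\Pr(D(1)=1)$ are distinct and lie in $(0,1)$. For some $\nu>1$, $\E\exp(|X|^\nu)<\infty$ for $X=H,\varepsilon_0,\varepsilon_1$.
\end{assumption}

This is the one-factor generalised Roy model with all distributions unknown. Intercepts are absorbed in $\varepsilon_0$ and $\varepsilon_1$, which may be dependent and have unrelated laws. Defiers are allowed. Write $p_z(h)=\Pr(D(z)=1\mid H=h)$ and $c=p_1-p_0$, and define the entire functions
\[
M_d(t)=\E\, e^{t\varepsilon_d}, \qquad T_{dz}(s)=\E\big[e^{sH}\ind\{D(z)=d\}\big].
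\]
Since $T_{0z}+T_{1z}=\E\,e^{sH}$ for both values of $z$,
\begin{equation}\label{eq:C}
C(s)\equiv \E\big[e^{sH}c(H)\big]=T_{11}(s)-T_{10}(s)=T_{00}(s)-T_{01}(s).
\end{equation}
Without defiers, $C/C(0)$ is the moment generating function of $H$ among compliers. Let $\N$ be the complex zeros of $C$, counted with multiplicity. By Assumption~\ref{a:model}, $0\notin\N$.

\begin{assumption}\label{a:sel}
One of the following is maintained.
\begin{enumerate}
\item[(a)] Overlap: $p_0(H),p_1(H)\in[\eta,1-\eta]$ for some unknown $\eta>0$. In addition $\N\neq-\N$.
\item[(b)] Ordered selection: $p_0$ and $p_1$ are non-decreasing. In addition the signs of $\lambda_0$ and $\lambda_1$ are known.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:zeros}
$T_{d0}(s)\neq0$ and $M_d(s/\lambda_d)\neq0$ for every $s\in\N$ and $d=0,1$.
\end{assumption}

\begin{assumption}\label{a:rank}
For every non-zero $(a_0,a_1,a_2)\in\R^3$, the function $(a_0T_{01}+a_1T_{11}+a_2C')/C$ has a pole.
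\end{assumption}

Assumption~\ref{a:zeros} rules out coincidences between countable sets of points. Assumption~\ref{a:rank} is the rank condition. Proposition~\ref{prop:bounded} reduces it to linear independence of four random variables when $H$ is bounded, and Section~\ref{sec:normal} verifies both assumptions under probit selection.

The data identify the four functions $L_{dz}(t)=\E[e^{tY}\ind\{D=d\}\mid Z=z]$. Let $\rho=\lambda_1/\lambda_0$ and $\theta=(\gamma_0,\gamma_1,\rho)$. For a trial value $\vartheta=(g_0,g_1,\varrho)$ put
\begin{gather}
F_0(t;g_0)=L_{00}(t)-e^{-g_0t}L_{01}(t), \qquad F_1(t;g_1)=e^{-g_1t}L_{11}(t)-L_{10}(t),\notag\\
\Psi(t;\vartheta)=\frac{F_0(\varrho t;g_0)\,L_{10}(t)}{F_1(t;g_1)},\label{eq:Psi}
\end{gather}
and abbreviate $F_d(t)=F_d(t;\gamma_d)$. The average treatment effect at $z=0$ is $\beta=\E[u_1-u_0]$. At $z=1$ it is $\beta+\gamma_1-\gamma_0$.

\begin{proposition}\label{prop:id}
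Let Assumption~\ref{a:model} hold.
\begin{enumerate}
\item[(i)] $F_d(t)=M_d(t)C(\lambda_dt)$ and $\Psi(t;\theta)=\E[e^{\rho tu_0}D(0)]$. In particular $\Psi(\cdot;\theta)$ has no poles.
\item[(ii)] Under the restriction on $p_0,p_1$ in Assumption~\ref{a:sel}, there are known signs $\sigma_d$ and a constant $K$ such that $|\log\{L_{d1}(t)/L_{d0}(t)\}-\gamma_dt|\le K$ for all real $t$ with $\sigma_dt\geq0$.
\item[(iii)] In the model defined by Assumptions~\ref{a:model}--\ref{a:rank}, $\theta$ and the laws of $u_0$ and $u_1$ are identified. With $m_d=F_d'(0)/F_d(0)$,
\begin{equation}\label{eq:ate}
\begin{split}
\beta=m_1-m_0&+(1-1/\rho)\{L_{10}'(0)-m_1L_{10}(0)\}\\
&+(\rho-1)\{L_{00}'(0)-m_0L_{00}(0)\}.
\end{split}
\end{equation}
\item[(iv)] Under Assumptions~\ref{a:zeros} and \ref{a:rank} there is $r_0<\infty$ such that, for every non-zero $b\in\R^3$, the derivative $b^{\top}\partial_\vartheta\Psi(\cdot;\theta)$ has a pole in $|t|<r_0$.
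\end{enumerate}
\end{proposition}

\begin{proof}
(i) Independence gives $L_{dz}(t)=e^{\gamma_dzt}M_d(t)T_{dz}(\lambda_dt)$, and \eqref{eq:C} gives the formula for $F_d$. Since $\lambda_0\rho=\lambda_1$, both $C$ and $M_1$ cancel in \eqref{eq:Psi}. What remains is $M_0(\rho t)T_{10}(\lambda_0\rho t)=\E[e^{\rho tu_0}D(0)]$.

(ii) The expression equals $|\log(T_{d1}/T_{d0})(\lambda_dt)|$. Under overlap, $T_{dz}(s)/\E\,e^{sH}\in[\eta,1]$ for all real $s$, so any signs will do. Under ordered selection, Chebyshev's inequality for similarly ordered functions puts this ratio in $[\Pr(D(z)=d),1]$, for $s\geq0$ if $d=1$ and for $s\le0$ if $d=0$. Take $\sigma_1=\operatorname{sign}\lambda_1$ and $\sigma_0=-\operatorname{sign}\lambda_0$.

(iii) Dividing (ii) by $|t|$ and letting $\sigma_dt\to\infty$ identifies $\gamma_d$, and hence
\begin{equation}\label{eq:ratio}
F_d(t)/L_{d0}(t)=C(\lambda_dt)/T_{d0}(\lambda_dt).
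\end{equation}
By Assumption~\ref{a:zeros} the zeros of this meromorphic function are $\N_d=\N/\lambda_d$, so $\N_0=\rho\,\N_1$. Assumption~\ref{a:rank} implies $\N\neq\emptyset$. Comparing the smallest moduli in $\N_0$ and $\N_1$ gives $|\rho|$, and either version of Assumption~\ref{a:sel} gives the sign. By \eqref{eq:ratio},
\[
\E\,e^{tu_d}=M_d(t)\sum_{j=0,1}T_{j0}(\lambda_dt)=F_d(t)\sum_{j=0,1}\frac{L_{j0}}{F_j}\Big(\frac{\lambda_d}{\lambda_j}\,t\Big),
\]
which involves the loadings only through $\rho$. Differentiating at zero, where $F_0=F_1=C(0)$ and $L_{00}+L_{10}=1$, gives \eqref{eq:ate}.

(iv) Put $s=\lambda_1t$. At $\vartheta=\theta$,
\begin{gather*}
\partial_{g_0}F_0(\varrho t;g_0)=\rho tM_0(\rho t)T_{01}(s),\qquad \partial_{g_1}F_1(t;g_1)=-tM_1(t)T_{11}(s),\\
\partial_\varrho F_0(\varrho t;g_0)=tM_0'(\rho t)C(s)+\lambda_0tM_0(\rho t)C'(s).
\end{gather*}
Therefore $b^{\top}\partial_\vartheta\Psi(t;\theta)$ equals
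\[
tM_0(\rho t)T_{10}(s)\,\frac{b_0\rho\,T_{01}(s)+b_1T_{11}(s)+b_2\lambda_0C'(s)}{C(s)}+b_2tM_0'(\rho t)T_{10}(s).
\]
The last term is entire. The fraction has a pole at some $s\in\N$ by Assumption~\ref{a:rank}. The factor in front of it does not vanish there, by Assumption~\ref{a:zeros} and because $\rho t=s/\lambda_0\neq0$. Finally, the vectors $b$ that give no pole in $|t|<r$ form a subspace of $\R^3$. These subspaces decrease to $\{0\}$ as $r$ grows, so they equal $\{0\}$ from some $r_0$ on.
\end{proof}

\begin{proposition}\label{prop:bounded}
Let Assumption~\ref{a:model} hold, let $H$ be bounded, and let $c$ be continuous and non-zero at the two end points of its support. Then Assumption~\ref{a:rank} holds if and only if
\begin{equation}\label{eq:four}
1,\quad p_0(H),\quad p_1(H),\quad H\{p_1(H)-p_0(H)\}
\end{equation}
are linearly independent. Moreover $\N=-\N$ if and only if the measure $c(h)\Pr(H\in dh)$ is symmetric about some point.
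\end{proposition}

\begin{proof}
The numerator in Assumption~\ref{a:rank} is $A(s)=\E[e^{sH}a(H)]$, where $a(h)=a_0\{1-p_1(h)\}+a_1p_1(h)+a_2hc(h)$. Because $c(H)$ is not almost surely zero, \eqref{eq:four} is linearly dependent exactly when $a(H)=a_3c(H)$ for some $(a_0,a_1,a_2)\neq0$ and some $a_3$. By uniqueness of Laplace transforms, this says that $A/C$ is constant. It therefore suffices to show that $R=A/C$ is constant whenever it is entire.

As $x\to\pm\infty$, the law of $H$ tilted by $e^{xH}$ concentrates at an end point of the support. So $C(x)/\E\,e^{xH}$ has non-zero limits, while $A(x)/\E\,e^{xH}$ is bounded. Hence $R$ is bounded on the real line. If $|H|\le B$, then $e^{\mp Bs}A(s)$ and $e^{\mp Bs}C(s)$ are bounded on $\pm\operatorname{Re}s>0$, so on each of these half-planes $R$ is a quotient of bounded holomorphic functions. Krein's theorem \citep[Chapter~6]{rosenblum1994} states that a non-zero entire function with this property has exponential type, equal to $\max_\pm\limsup_{x\to\infty}x^{-1}\log|R(\pm x)|$. The type of $R$ is thus zero. An entire function of exponential type zero that is bounded on a line is constant \citep[Section~6.2]{boas1954}.

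For the last claim, $C$ has order at most one. By Hadamard's factorisation, $\N=-\N$ exactly when $C(s)=e^{2h_0s}C(-s)$ for some real $h_0$, which is symmetry about $h_0$.
\end{proof}

\begin{remark}[Whose non-Gaussianity matters]
Without defiers, the theorems of Hadamard and Marcinkiewicz show that $\N$ is empty exactly when $H$ is normal or constant among compliers. Non-Gaussianity in the population is not required, because selection can create it (Section~\ref{sec:normal}).
\end{remark}

\begin{remark}[Masking]
The violation that the linear test of \citet{delbianco2026} cannot see is the one in which the instrument acts like a shift in the confounder. Its counterpart here is $\gamma$ proportional to $(\lambda_0,\lambda_1)$. None of Assumptions~\ref{a:model}--\ref{a:rank} involves $\gamma$, so that violation is identified like any other.
\end{remark}

\begin{remark}[Why two values are the hard case]
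An instrument with three ordered values defines two complier groups. Under exclusion, the difference $\Delta_{jd}$ between their $j$th cumulants of $u_d$ is $\lambda_d^{\,j}$ times a number free of $d$. Means and variances then give the restriction $\Delta_{21}\Delta_{10}^2=\Delta_{20}\Delta_{11}^2$. With two values there is one group, and the cumulants of $\varepsilon_d$ cannot be differenced out.
\end{remark}

\section{Test statistic}\label{sec:test}

Suppose $F_1(\cdot;g_1)$ has no zero on the circle $|t|=r$. Let $G_r(\vartheta,L)$ be the sequence of Fourier coefficients of negative index of $\Psi(\cdot;\vartheta)$ on that circle, viewed as a function of $\vartheta$ and $L=(L_{dz})$. The coefficients are real and square-summable. They are those of the sum of the principal parts of $\Psi$ inside the circle, so $G_r=0$ exactly when there is no pole inside. Let $J_r=\partial_\vartheta G_r(\theta,L)$, and measure identification strength at radius $r$ by
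\[
S_r=\min\Big\{1,\ \min_{|t|=r}|F_1(t)|,\ \text{smallest eigenvalue of }J_r^{\top}J_r\Big\},
\]
with $S_r=0$ if $F_1$ vanishes on the circle. By Proposition~\ref{prop:id}, $G_r(\theta,L)=0$, and $S_r>0$ for all $r\geq r_0$ outside a discrete set.

Given an i.i.d.\ sample, let $\hat L_{dz}(t)$ be the average of $e^{tY_i}\ind\{D_i=d\}$ over the observations with $Z_i=z$, and form $\hat F_d$ from $\hat L$. Put $t_n=\log\log n$ and enumerate the positive rationals as $r_1,r_2,\dots$. The estimator has three steps.
\begin{enumerate}
\item \emph{Starting value.} Set $\tilde\gamma_d=(\sigma_dt_n)^{-1}\log(\hat L_{d1}/\hat L_{d0})(\sigma_dt_n)$. Let $\tilde\N_d$ be the zeros of $\hat F_d(\cdot;\tilde\gamma_d)$, with multiplicity, at which $|\hat L_{d0}|\geq t_n^{-1/2}$. Let $|\tilde\rho|$ be the smallest modulus in $\tilde\N_0$ divided by the smallest in $\tilde\N_1$. Under Assumption~\ref{a:sel}(b) the sign is known. Under (a), choose the sign that brings $\tilde\rho\,\tilde\N_1$ closer to $\tilde\N_0$, in a fixed metric for vague convergence of counting measures.
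\item \emph{Weights.} Compute $\hat S_r$ at $\hat L$ and $\tilde\theta=(\tilde\gamma_0,\tilde\gamma_1,\tilde\rho)$, and set
\[
\hat w_j=\big(2^{-j}\hat S_{r_j}-\tfrac12\max\nolimits_k2^{-k}\hat S_{r_k}\big)_+ .
\]
Only finitely many weights are non-zero.
\item \emph{Removing the poles.} Let $\hat\theta=(\hat\gamma_0,\hat\gamma_1,\hat\rho)$ be the stationary point of $\sum_j\hat w_j\|G_{r_j}(\vartheta,\hat L)\|^2$ nearest to $\tilde\theta$. Let $\hat\beta$ be \eqref{eq:ate} evaluated at $(\hat\theta,\hat L)$.
\end{enumerate}
The influence function of $\hat L$ has components
\[
\xi_{i,dz}(t)=\frac{\ind\{Z_i=z\}}{\Pr(Z=z)}\big[e^{tY_i}\ind\{D_i=d\}-L_{dz}(t)\big].
\]
Let $\hat\xi_i$ be its plug-in version, and let $\hat\Lambda$ be the derivative of $(\hat\theta,\hat\beta)$ with respect to $\hat L$ at fixed weights. Put $\hat V=n^{-1}\sum_i(\hat\Lambda\hat\xi_i)(\hat\Lambda\hat\xi_i)^{\top}$, with leading $2\times2$ block $\hat V_\gamma$. The test compares
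\[
W=n\,\hat\gamma^{\top}\hat V_\gamma^{-1}\hat\gamma
\]
with a $\chi^2_2$ critical value.

To obtain locally uniform size, the data-generating structure may change with $n$. Call a sequence of structures \emph{convergent} if the loadings converge, the law of $(Z,H,\varepsilon_0,\varepsilon_1,D(0),D(1))$ converges weakly, and every term satisfies Assumption~\ref{a:model} and the maintained restriction on $p_0,p_1$, with common $\nu$, $\eta$ and bound on the exponential moments. The direct effects $\gamma^n$ are unrestricted. A fixed structure is a special case.

\begin{theorem}\label{thm:main}
Consider a convergent sequence of structures, with parameters $(\theta^n,\beta^n)$, whose limit satisfies Assumptions~\ref{a:model}--\ref{a:rank}. The statistics above are well defined with probability tending to one, and there is a matrix $V$, not depending on the direct effects, such that:
\begin{enumerate}
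\item[(i)] $\sqrt n\,(\hat\theta-\theta^n,\ \hat\beta-\beta^n)\to_d N(0,V)$ and $\hat V\to_pV$.
\item[(ii)] The block $V_\gamma$ is positive definite.
\item[(iii)] If $\sqrt n\gamma^n\to g$, then $W$ converges in law to a $\chi^2_2$ variable with non-centrality $g^{\top}V_\gamma^{-1}g$. If $\sqrt n|\gamma^n|\to\infty$, then $W\to_p\infty$.
\end{enumerate}
The test therefore has correct asymptotic size, has non-trivial power at rate $n^{-1/2}$ in every direction, and is consistent against every $\gamma\neq0$.
\end{theorem}

\begin{proof}
\emph{Reduction to $\gamma^n=0$.} Adding $g_{D_i}Z_i$ to each $Y_i$ multiplies $\hat L_{d1}(t)$ and $\hat\xi_{i,d1}(t)$ by $e^{g_dt}$. This adds $g$ to $\tilde\gamma$, leaves $\tilde\N_d$, $\tilde\rho$ and $\hat w$ unchanged, and translates the criterion in the third step. So it adds $g$ to $\hat\gamma$ and leaves $\hat\rho$, $\hat\beta$ and $\hat V$ unchanged. It is therefore enough to prove (i) and (ii) with $\gamma^n=0$. A superscript $n$ marks the $n$th structure, and plain symbols refer to the limit.

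For $\bar r>0$ let $\mathbb H$ be the Hilbert space of quadruples of real power series, where $\sum_kx_kt^k$ has squared norm $\sum_kx_k^2\bar r^{2k}$. The function $t\mapsto e^{ty}$ has norm at most $e^{\bar r|y|}$. By the common tail bound, $T^n_{dz}$, $M^n_d$ and $L^n_{dz}$ converge locally uniformly, and $\E\|\xi^n_i\|^4$ is bounded. Hence, for every $\bar r$,
\begin{equation}\label{eq:lin}
\hat L-L^n=n^{-1}\textstyle\sum_i\xi^n_i+o_p(n^{-1/2})=O_p(n^{-1/2})\quad\text{in }\mathbb H .
\end{equation}
In particular $\hat L-L^n=O_p(n^{-1/2})$ uniformly on compact sets.

\emph{The starting value is consistent.} For real $t$ and some $K$ free of $n$, Jensen's inequality gives $L^n_{dz}(t)\geq\exp\{-K(1+|t|)\}$, and Young's inequality gives $L^n_{dz}(2t)\le\exp\{K(1+|t|^{\nu/(\nu-1)})\}$. At $t=\pm t_n$ we thus have $L^n_{dz}(2t)/\{nL^n_{dz}(t)^2\}\to0$, so $\hat L_{dz}(t)/L^n_{dz}(t)\to_p1$ by Chebyshev's inequality. The constant in Proposition~\ref{prop:id}(ii) is bounded along the sequence, so $\tilde\gamma_d=O_p(1/t_n)$. It follows that $\hat F_d(\cdot;\tilde\gamma_d)-F^n_d=O_p(1/t_n)$ uniformly on compact sets.

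Fix a closed disc. Uniformly over the points $t\in\tilde\N_d$ in it, $|F^n_d(t)|=O_p(1/t_n)$, and $|L^n_{d0}(t)|\geq t_n^{-1/2}/2$ with probability tending to one. Since $T^n_{d0}$ is locally bounded, \eqref{eq:ratio} gives $C^n(\lambda^n_dt)=O_p(t_n^{-1/2})$. All these points therefore approach $\N_d$. Conversely, take a point of $\N_d$. By Assumption~\ref{a:zeros}, $L_{d0}$ is non-zero there and $F_d$ has a zero of the same multiplicity as $C(\lambda_d\,\cdot)$. By Rouch\'e's theorem, each small enough disc around the point contains exactly that many points of $\tilde\N_d$, with probability tending to one. So $\tilde\N_d\to\N_d$ vaguely in probability. Since $\N$ is non-empty and omits zero, $|\tilde\rho|\to_p|\rho|$. Under Assumption~\ref{a:sel}(a), the wrong sign makes $\tilde\rho\,\tilde\N_1$ converge to $-\N_0\neq\N_0$, so it is chosen with vanishing probability. Thus $\tilde\theta\to_p\theta$.

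\emph{The weights converge.} Fix $r$ and take $\bar r>(2+|\rho|)r$. If $F_1$ has no zero on $|t|=r$, then $G_r$ is infinitely differentiable near $(\theta,L)$ in $\R^3\times\mathbb H$. Indeed, by Cauchy's estimates the three factors in \eqref{eq:Psi} are smooth maps into the continuous functions on the circle, the denominator stays away from zero, and taking Fourier coefficients is bounded and linear. In this case $\hat S_r\to_pS_r$ by continuity. If $F_1$ has a zero on the circle, the second entry of the minimum gives $\hat S_r\to_p0=S_r$.

Let $\mu=\max_k2^{-k}S_{r_k}$, which is positive, and let $I=\{j:2^{-j}S_{r_j}\geq\mu/2\}$, which is finite. Since $\hat S_r\le1$, we get $\hat w_j\to_pw_j=(2^{-j}S_{r_j}-\mu/2)_+$, and with probability tending to one $\hat w_j=0$ for all $j\notin I$. Every $j\in I$ has $S_{r_j}>0$, and some $w_j$ is positive. From now on $\bar r>(2+|\rho|)\max_{j\in I}r_j$.

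\emph{Proof of (i).} Let $Q(\vartheta,\ell,v)=\sum_{j\in I}v_j\|G_{r_j}(\vartheta,\ell)\|^2$. Because $G_{r_j}(\theta,L)=0$, the gradient $\partial_\vartheta Q$ vanishes at $(\theta,L,w)$, and the Hessian there is $2\sum_jw_jJ_{r_j}^{\top}J_{r_j}$, which is positive definite. By the implicit function theorem there is a ball around $\theta$ in which, for $(\ell,v)$ near $(L,w)$, $Q(\cdot,\ell,v)$ has exactly one stationary point. This point is a continuously differentiable function of $(\ell,v)$. Append to it the value of \eqref{eq:ate}, which is smooth because $C(0)\neq0$ and $\rho\neq0$, and call the resulting map $\Theta(\ell,v)\in\R^4$.

The stationary point for $(\hat L,\hat w)$ and the starting value both converge to $\theta$. So $(\hat\theta,\hat\beta)=\Theta(\hat L,\hat w)$ with probability tending to one. Proposition~\ref{prop:id}(i) and the identity \eqref{eq:ate} use only Assumption~\ref{a:model}, so $\Theta(L^n,v)=(\theta^n,\beta^n)$ for large $n$ and all $v$ near $w$. With $\Lambda=\partial_\ell\Theta(L,w)$, continuous differentiability and \eqref{eq:lin} give
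\[
(\hat\theta-\theta^n,\hat\beta-\beta^n)=\Theta(\hat L,\hat w)-\Theta(L^n,\hat w)=n^{-1}\textstyle\sum_i\Lambda\xi^n_i+o_p(n^{-1/2}).
\]
Weak convergence and the tail bound give $\operatorname{Var}(\Lambda\xi^n_i)\to V=\operatorname{Var}(\Lambda\xi_i)$, and Lyapunov's theorem gives the normal limit. Also $\hat\Lambda=\partial_\ell\Theta(\hat L,\hat w)\to_p\Lambda$ in operator norm and $n^{-1}\sum_i\|\hat\xi_i-\xi_i^n\|^2\to_p0$, so $\hat V\to_pV$.

\emph{Proof of (ii).} Take $b=(b_0,b_1)\neq0$ and a $d$ with $b_d\neq0$. For a power series $x$, let $\chi(x)$ be $b^{\top}$ times the first two coordinates of $\Lambda$, applied to the quadruple with $x$ in position $(d,1)$ and zeros elsewhere. Multiplying $L_{d1}$ by $e^{gt}$, for a small scalar $g$, adds $g$ to the $\gamma_d$ coordinate of $\Theta$ and changes no other. Differentiating in $g$ gives $\chi(tL_{d1})=b_d$. The function $\psi(y)=\chi(e^{ty})=\sum_k\chi(t^k)y^k/k!$ is entire, and
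\[
\E[\psi'(Y)\ind\{D=d\}\mid Z=1]=\chi(tL_{d1})\neq0 .
\]
So $\psi$ is not constant, and it takes each value on a countable set. On the event $\{D_i=d,Z_i=1\}$, the influence function of $b^{\top}\hat\gamma$ is $\psi(Y_i)/\Pr(Z=1)$ plus a constant, and $Y_i$ has no atoms. Hence $b^{\top}V_\gamma b>0$.

Part (iii) follows from (i) and (ii) on writing $\sqrt n\hat\gamma=\sqrt n(\hat\gamma-\gamma^n)+\sqrt n\gamma^n$.
\end{proof}

\section{Comparison with cumulant and inequality tests}\label{sec:limits}

The comparison uses the following design. The factor has a density $f$ on $[-1,1]$, bounded away from zero and infinity, and $\varepsilon_0,\varepsilon_1$ are standard normal. There are no defiers, and $p_0$, $c$ and $1-p_1$ are continuous and positive on $[-1,1]$. A uniform factor with probit selection is an example, and for generic coefficients it satisfies Assumptions~\ref{a:model}--\ref{a:rank} with overlap (Propositions~\ref{prop:bounded} and \ref{prop:probit}).

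Let $P_\gamma$ be the law of $(Z,D,Y)$ in this design. Call a structure \emph{valid} if it has no direct effects, no defiers and overlap. Call two sequences of structures \emph{indistinguishable} if the total variation distance between the laws of their samples of size $n$ tends to zero. Any test then has asymptotically the same rejection probability under both.

\begin{proposition}\label{prop:limits}
In the design above:
\begin{enumerate}
\item[(i)] For every $k$ there is $\delta>0$ such that, whenever $|\gamma|<\delta$, some valid structure satisfying Assumption~\ref{a:model} has the same moments $\E[Y^j\ind\{D=d,Z=z\}]$ as $P_\gamma$, for all $d,z$ and $j\le k$.
\item[(ii)] If $|\gamma^n|\le(\log n)^{-5}$, then $P_{\gamma^n}$ is indistinguishable from a convergent sequence of valid structures with two factors, $u_d=\lambda_dH_d+\varepsilon_d$ and $(H_0,H_1)\in[-1,1]^2$.
\item[(iii)] If Assumption~\ref{a:rank} fails, there is $g\neq0$ such that, for any $\epsilon_n=o(n^{-1/4})$, $P_{\epsilon_ng}$ is indistinguishable from a convergent sequence of valid structures with one factor.
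\end{enumerate}
\end{proposition}

\begin{proof}
All three parts use moment matching. Let $q_j$ be the orthonormal Legendre polynomials on $[-1,1]$, where $|q_j|\le(j+\frac12)^{1/2}$. Given a sub-density $x$ on $[-1,1]$ and a map $A$ with $|A(h)-h|\le\epsilon$ there, define the \emph{correction}
\[
v=\sum_{j=0}^kq_j\int\{q_j(A(h))-q_j(h)\}\,x(h)\,dh\qquad\text{on }[-1,1].
\]
Then $\int v=0$, and $x+v$ has the same moments up to order $k$ as the image of $x$ under $A$. Markov's inequality for polynomials gives $\|q_j^{(m)}\|_\infty\le k^{2m}\|q_j\|_\infty$, so by Taylor's formula
\begin{equation}\label{eq:corr}
\|v\|_\infty\le\tfrac12(k+1)^2\big(e^{k^2\epsilon}-1\big).
\end{equation}
Next, let a signed measure on $[-B,B]$ have total variation at most $K$ and zero moments up to order $k$. Write the normal density as $\phi(y-h)=\phi(y)\sum_jh^j\mathit{He}_j(y)/j!$, where the Hermite polynomials satisfy $\int|\mathit{He}_j|\phi\le\sqrt{j!}$. The convolution of the measure with $\phi$ then has $L^1$ norm at most
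\begin{equation}\label{eq:smooth}
K\sum_{j>k}B^j/\sqrt{j!},\qquad\text{which is $o(1/n)$ if }k=\lceil\log n\rceil .
\end{equation}

Always-takers, compliers and never-takers have sub-densities $f_{\rm at}=p_0f$, $f_{\rm co}=cf$ and $f_{\rm nt}=(1-p_1)f$. Under $P_\gamma$, the outcome distributions are generated by the following measures for the factor: $f_{\rm at}$ in cell $(d,z)=(1,0)$; $p_1f$ shifted by $\gamma_1/\lambda_1$ in cell $(1,1)$; $f_{\rm co}+f_{\rm nt}$ in cell $(0,0)$; and $f_{\rm nt}$ shifted by $\gamma_0/\lambda_0$ in cell $(0,1)$. Let $v_1$ and $v_0$ be the corrections for the shifts in cells $(1,1)$ and $(0,1)$.

(ii) Take $k=\lceil\log n\rceil$, so that $\|v_d\|_\infty=O(1/\log n)$ by \eqref{eq:corr}. Give $H_1$ the sub-density $f_{\rm at}$ among always-takers and $f_{\rm co}+v_1$ among compliers. Give $H_0$ the sub-density $f_{\rm co}-v_0$ among compliers and $f_{\rm nt}+v_0$ among never-takers. Make the two remaining marginals uniform, and make $H_0$ and $H_1$ independent within each type. For large $n$ all densities are uniformly bounded away from zero and infinity, so the structures are valid with a common $\eta$, and they converge. The cells with $z=0$ agree with $P_{\gamma^n}$ exactly. The cells with $z=1$ agree up to $o(1/n)$ in $L^1$, by \eqref{eq:smooth}. The distance between the samples is therefore $o(1)$.

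(i) Fix $k$. For small $\gamma$ the structure just built is valid and matches all moments up to order $k$. To reduce it to one factor, give $H$ the sub-densities $f_{\rm at}$, $f_{\rm co}+v_1$ and $f_{\rm nt}+v_0$. Only the compliers' untreated outcome is now wrong. Let $\delta_j$ be the $j$th cumulant of $f_{\rm co}-v_0$ minus that of $f_{\rm co}+v_1$, after normalising both. For $1\le j\le k$, raise the $j$th cumulant of $\varepsilon_0$ by $\lambda_0^j\delta_j$, and lower that of $H$ among never-takers by $\delta_j$. This restores the first $k$ cumulants of $u_0$ among compliers and preserves them among never-takers. Each change can be made by adding to a density, on $[-1,1]$, a polynomial of degree at most $k$ with integral zero. As $\gamma\to0$ the $\delta_j$ and these polynomials tend to zero, so the densities on $[-1,1]$ stay bounded away from zero.

(iii) By the proof of Proposition~\ref{prop:bounded}, $a_0T_{01}+a_1T_{11}+a_2C'=a_3C$ with $(a_0,a_1,a_2)\neq0$. Here $(a_0,a_1)\neq0$, because $Hc(H)$ is not a multiple of $c(H)$. Put $g_d=\lambda_da_d$, $\epsilon=\epsilon_n$ and $k=\lceil\log n\rceil$. Define a valid structure by keeping $u_1$, setting
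\[
u_0=\lambda_0\{(1+a_2\epsilon)H-a_3\epsilon\}+\varepsilon_0,
\]
and giving $H$ the sub-densities $f_{\rm at}$, $f_{\rm co}+v_1$ and $f_{\rm nt}+v$. Here $v$ is the correction of $f_{\rm nt}$ for $A(h)=\{h+(a_0+a_3)\epsilon\}/(1+a_2\epsilon)$. By \eqref{eq:corr} these structures converge. By \eqref{eq:smooth} they agree with $P_{\epsilon g}$ up to $o(1/n)$ in $L^1$ in every cell except $(0,0)$.

In that cell their sub-density $\varphi$ is within $o(1/n)$ in $L^1$ of a signed normal mixture $\varphi_\epsilon$. Its mixing measure, in units of $\lambda_0$, has Laplace transform
\[
e^{-a_3\epsilon s}\big\{e^{a_1\epsilon\bar s}T_{11}(\bar s)-T_{10}(\bar s)\big\}+e^{a_0\epsilon s}T_{01}(s),\qquad \bar s=(1+a_2\epsilon)s .
\]
At $\epsilon=0$ this is $T_{00}$, so $\varphi_0$ is the sub-density of the cell under $P_{\epsilon g}$. Its derivative at $\epsilon=0$ is $s(a_0T_{01}+a_1T_{11}+a_2C'-a_3C)=0$, so $\partial_\epsilon\varphi_\epsilon=0$ there. The locations in the mixture are bounded and smooth in $\epsilon$. Hence $|\partial^2_\epsilon\varphi_\epsilon(y)|\le Ke^{K|y|}\phi(y)$ and $\varphi_0(y)\geq K^{-1}e^{-K|y|}\phi(y)$ for some $K$, and
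\[
\int(\sqrt\varphi-\sqrt{\varphi_0})^2\le2\int|\varphi-\varphi_\epsilon|+2\int\frac{(\varphi_\epsilon-\varphi_0)^2}{\varphi_0}=o(1/n)+O(\epsilon^4).
\]
The squared Hellinger distance per observation is $o(1/n)$, which implies indistinguishability.
\end{proof}

By (i), raising the order of a cumulant test does not carry it over to this model: any restriction on finitely many moments that holds for all valid one-factor structures also holds for a neighbourhood of violations. By (ii), a test with locally uniform size under the assumptions of \citet{imbens1994} alone has no power against violations of order $n^{-a}$, for any $a>0$. This remains so if the test is told that overlap holds, that the noise is standard normal and that there are at most two bounded factors. By (iii) and Theorem~\ref{thm:main}, in this design and given Assumptions~\ref{a:sel}(a) and \ref{a:zeros}, linear independence of \eqref{eq:four} is necessary and sufficient for a test with locally uniform size and $\sqrt n$ power in all directions.

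\section{Application: the normal selection model}\label{sec:normal}

Let treatment be determined by a linear first stage and a threshold,
\begin{equation}\label{eq:probit}
D(z)=\ind\{\tau+\pi z+H+e_D>0\},\qquad \pi\neq0,
\end{equation}
where $e_D\sim N(0,1)$ is independent of $H$. Then $p_z(h)=\Phi(\tau+\pi z+h)$, so selection is ordered, and overlap holds if $H$ is bounded. When $H$, $\varepsilon_0$ and $\varepsilon_1$ are normal, this is the two-regime version of the model of \citet{heckman1979}.

\begin{proposition}\label{prop:probit}
Let Assumption~\ref{a:model} and \eqref{eq:probit} hold, and fix $\tau$ and the laws of $H$, $\varepsilon_0$ and $\varepsilon_1$.
\begin{enumerate}
\item[(i)] For every $\pi$ outside a countable set, Assumption~\ref{a:zeros} holds whenever $\lambda_0$ and $\lambda_1$ avoid a countable set. If the $\varepsilon_d$ are normal, no non-zero loading is excluded.
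\item[(ii)] Assumption~\ref{a:rank} holds if $H$ is bounded with infinite support, or normal with positive variance.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:C}, a common zero of $C$ and $T_{d0}$ is a zero of $T_{d1}$. The zeros of $T_{d0}$ are countable and do not depend on $\pi$. At each of them, $T_{d1}(s)$ is an analytic function of $\pi$ with derivative $\pm\E[e^{sH}\phi(\tau+\pi+H)]$. This is the normal convolution of a non-zero finite complex measure, so it is not identically zero. Hence $T_{d1}(s)=0$ for at most countably many $\pi$. Next, $M_d(s/\lambda_d)=0$ makes $\lambda_d$ the ratio of a zero of $C$ to a zero of $M_d$. There are countably many such ratios, and none if $\varepsilon_d$ is normal.

(ii) Let $H$ be bounded with infinite support. The functions in \eqref{eq:four} are analytic, so a linear relation on the support extends to $\R$. If $\pi>0$, then as $h\to-\infty$ each of $1$, $hc(h)$, $p_1(h)$, $p_0(h)$ is of smaller order than the one before. If $\pi<0$, exchange $p_0$ and $p_1$. In both cases the relation is trivial, and Proposition~\ref{prop:bounded} applies.

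Now let $H\sim N(h_0,\omega^2)$, and put
\[
x=\frac{\tau+\pi/2+h_0+\omega^2s}{\sqrt{1+\omega^2}},\qquad \delta=\frac{\pi}{2\sqrt{1+\omega^2}},\qquad \Delta(x)=\Phi(x+\delta)-\Phi(x-\delta).
\]
After division by the zero-free function $\E\,e^{sH}$, the functions $T_{11}$, $T_{01}$ and $C$ become $\Phi(x+\delta)$, $1-\Phi(x+\delta)$ and $\Delta(x)$. Suppose the function in Assumption~\ref{a:rank} has no pole. Then at every zero of $\Delta$,
\begin{equation}\label{eq:atzero}
(a_0-a_1)U+a_1+\bar a_2\Delta'(x)=0,\qquad U=1-\Phi(x+\delta)=1-\Phi(x-\delta),
\end{equation}
where $\bar a_2=a_2\omega^2/\sqrt{1+\omega^2}$. For real $y\to\infty$, integration by parts gives
\[
\Delta(iy)/\phi(iy)=\int_{-\delta}^{\delta}e^{-u^2/2}\cos(yu)\,du=2e^{-\delta^2/2}\sin(\delta y)/y+O(y^{-2}).
\]
So $\Delta$ has zeros $iy_k$ with $y_k\to\infty$. The Mills ratio satisfies $\phi(\zeta)/\{1-\Phi(\zeta)\}=\zeta+\zeta^{-1}+O(|\zeta|^{-3})$ as $|\zeta|\to\infty$ with $|\arg\zeta|\le120^\circ$ \citep[Section~7.12]{olver2010}. Apply this at $\zeta=iy_k\pm\delta$. It shows that $|U|$ grows like $e^{y_k^2/2}/y_k$, and that
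\[
\Delta'(iy_k)/U=\{\phi(iy_k+\delta)-\phi(iy_k-\delta)\}/U=2\delta(1+y_k^{-2})+O(y_k^{-3}).
\]
Dividing \eqref{eq:atzero} by $U$ gives $a_0-a_1+2\delta\bar a_2(1+y_k^{-2})=O(y_k^{-3})$. This forces $\bar a_2=0$ and $a_0=a_1$, and then \eqref{eq:atzero} gives $a_1=0$.
\end{proof}

In the normal selection model without an exclusion restriction, identification is usually attributed to normality. Proposition~\ref{prop:probit} and Theorem~\ref{thm:main} show that, when both regimes are observed, normality need not be known. At generic normal data, the one-factor structure, light tails and ordered selection of known direction already allow $\sqrt n$ estimation of the direct effects and of the average treatment effect from one binary regressor. In the linear model of \citet{delbianco2026}, by contrast, normal data carry no information about exclusion.

This statement concerns the rate only. In the normal model the relevant zeros can lie far from the origin, where moment generating functions are poorly estimated, and $V$ can then be very large. The strength measures $\hat S_r$ and the matrix $\hat V$ should be reported with the test.

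\section{Concluding remarks}

With a binary instrument and heterogeneous effects, the number of confounding factors determines how well exclusion can be tested. Two factors can hide every polynomially small violation. One factor forces a counterfactual moment generating function to be free of poles, and this restriction detects violations of order $n^{-1/2}$ and yields the average treatment effect at the same rate.

Three limitations remain. Tails must be lighter than exponential, which excludes Laplace errors. Direct effects are additive and constant within each treatment state. Finally, the starting value converges very slowly, the weights are not chosen for efficiency, and no simulations have been run, so nothing is claimed about performance at usual sample sizes. The efficiency bound, better starting values and $\sqrt n$ inference for treatments with more than two values are open.

\bibliographystyle{apalike}

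\begin{thebibliography}{99}

\bibitem[Aakvik et al.(2005)]{aakvik2005} Aakvik, A., Heckman, J.~J., \& Vytlacil, E.~J. (2005). Estimating treatment effects for discrete outcomes when responses to treatment vary: An application to Norwegian vocational rehabilitation programs. \textit{Journal of Econometrics}, 125, 15--51.

\bibitem[Balke \& Pearl(1997)]{balke1997} Balke, A., \& Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \textit{Journal of the American Statistical Association}, 92, 1171--1176.

\bibitem[Boas(1954)]{boas1954} Boas, R.~P. (1954). \textit{Entire Functions}. Academic Press.

\bibitem[Bonhomme \& Sauder(2011)]{bonhomme2011} Bonhomme, S., \& Sauder, U. (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. \textit{Review of Economics and Statistics}, 93(2), 479--494.

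\bibitem[Brinch et al.(2017)]{brinch2017} Brinch, C.~N., Mogstad, M., \& Wiswall, M. (2017). Beyond LATE with a discrete instrument. \textit{Journal of Political Economy}, 125(4), 985--1039.

\bibitem[Carneiro et al.(2003)]{carneiro2003} Carneiro, P., Hansen, K.~T., \& Heckman, J.~J. (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. \textit{International Economic Review}, 44(2), 361--422.

\bibitem[Chamberlain(1986)]{chamberlain1986} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \textit{Journal of Econometrics}, 32(2), 189--218.

\bibitem[Chernozhukov et al.(2026)]{chernozhukov2026} Chernozhukov, V., Fern\'andez-Val, I., Han, S., \& W\"uthrich, K. (2026). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

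\bibitem[Chernozhukov \& Hansen(2005)]{chernozhukov2005} Chernozhukov, V., \& Hansen, C. (2005). An IV model of quantile treatment effects. \textit{Econometrica}, 73(1), 245--261.

\bibitem[Delbianco(2026)]{delbianco2026} Delbianco, F. (2026). Testing the exclusion restriction with a single instrument: Identification through fourth-order cumulants under latent confounding. arXiv:2603.13505.

\bibitem[D'Haultf{\oe}uille \& Maurel(2013)]{dhaultfoeuille2013} D'Haultf{\oe}uille, X., \& Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \textit{Econometric Theory}, 29(1), 213--224.

\bibitem[Gassiat et al.(2022)]{gassiat2022} Gassiat, \'E., Le Corff, S., \& Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \textit{Annals of Statistics}, 50(1), 303--323.

\bibitem[Heckman(1979)]{heckman1979} Heckman, J.~J. (1979). Sample selection bias as a specification error. \textit{Econometrica}, 47(1), 153--161.

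\bibitem[Huber \& Mellace(2015)]{huber2015} Huber, M., \& Mellace, G. (2015). Testing instrument validity for LATE identification based on inequality moment constraints. \textit{Review of Economics and Statistics}, 97(2), 398--411.

\bibitem[Imbens \& Angrist(1994)]{imbens1994} Imbens, G.~W., \& Angrist, J.~D. (1994). Identification and estimation of local average treatment effects. \textit{Econometrica}, 62(2), 467--475.

\bibitem[Imbens \& Rubin(1997)]{imbens1997} Imbens, G.~W., \& Rubin, D.~B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \textit{Review of Economic Studies}, 64(4), 555--574.

\bibitem[Khan et al.(2020)]{khan2020} Khan, S., Maurel, A., \& Zhang, Y. (2020). Informational content of factor structures in simultaneous binary response models. arXiv:1910.01318.

\bibitem[Kitagawa(2015)]{kitagawa2015} Kitagawa, T. (2015). A test for instrument validity. \textit{Econometrica}, 83(5), 2043--2063.

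\bibitem[Lewbel et al.(2024)]{lewbel2024} Lewbel, A., Schennach, S.~M., \& Zhang, L. (2024). Identification of a triangular two equation system without instruments. \textit{Journal of Business \& Economic Statistics}, 42(1), 14--25.

\bibitem[Liu et al.(2026)]{liu2026} Liu, J., Park, C., Richardson, D., \& Tchetgen Tchetgen, E.~J. (2026). The multiplicative quasi-instrumental variable model. arXiv:2605.03911.

\bibitem[Miranda(2026)]{miranda2026} Miranda, R.~E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.

\bibitem[Mourifi\'e \& Wan(2017)]{mourifie2017} Mourifi\'e, I., \& Wan, Y. (2017). Testing local average treatment effect assumptions. \textit{Review of Economics and Statistics}, 99(2), 305--313.

\bibitem[Olver et al.(2010)]{olver2010} Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., \& Clark, C.~W. (Eds.) (2010). \textit{NIST Handbook of Mathematical Functions}. Cambridge University Press.

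\bibitem[Rosenblum \& Rovnyak(1994)]{rosenblum1994} Rosenblum, M., \& Rovnyak, J. (1994). \textit{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser.

\bibitem[Schkoda et al.(2024)]{schkoda2024} Schkoda, D., Robeva, E., \& Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

\bibitem[Tramontano et al.(2025)]{tramontano2025} Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M., \& Kiyavash, N. (2025). Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202.

\bibitem[Xiao et al.(2026)]{xiao2026} Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V.~D., \& Bi, Y. (2026). Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

\bibitem[Xu et al.(1995)]{xu1995} Xu, G., Liu, H., Tong, L., \& Kailath, T. (1995). A least-squares approach to blind channel identification. \textit{IEEE Transactions on Signal Processing}, 43(12), 2982--2993.

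\end{thebibliography}

\end{document}
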